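# A short proof of a corrected convergence theorem for the relaxed hybrid steepest descent method

Claude

*Autonomous unpublished manuscript*

## Abstract

In a real Hilbert space, we study the relaxed hybrid steepest descent method of Onjai-uea, Jaiboon and Kumam for a common solution of a fixed point problem, a variational inequality and a generalized mixed equilibrium problem. Their strong convergence theorem is false as stated, and we give a counterexample on an interval. Under their hypotheses, we prove that the method converges strongly to the asserted limit if and only if $\|x_{n+1}-x_n\|\to0$. It does so if, in addition, the viscosity parameters $\beta_n$ and relaxation parameters $\delta_n$ satisfy any one of $\beta_{n+1}/\delta_n\to0$, $\beta_{n+1}/\beta_n\to1$ and $\sum|\beta_{n+1}-\beta_n|<\infty$. One short averaging argument proves all cases, without any assumption on the successive differences of the other parameters.

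## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $\operatorname{Fix}(S)$ denotes its set of fixed points. For $\beta>0$, a mapping $D:C\to H$ is *$\beta$-inverse strongly monotone* if
$$\langle Dx-Dy,x-y\rangle\ge\beta\|Dx-Dy\|^2,\qquad\forall x,y\in C.$$
Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for $x\in\operatorname{dom}\varphi$ with
$$F(x,y)+\langle Dx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in C.$$
We write $\operatorname{GMEP}(F,\varphi,D)$ for its solution set. When $F=0$ and $\varphi=0$, this is the solution set $\operatorname{VI}(C,D)$ of a variational inequality.

To approximate a fixed point of $S$, Halpern [1] used the scheme
$$x_{n+1}=\beta_nu+(1-\beta_n)Sx_n.\tag{1.1}$$
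For $\operatorname{Fix}(S)\neq\emptyset$, $\beta_n\to0$ and $\sum\beta_n=\infty$, strong convergence was proved by Wittmann [2] when $\sum|\beta_{n+1}-\beta_n|<\infty$, and by Xu [3] when $\beta_{n+1}/\beta_n\to1$. Yamada [4] and Marino and Xu [5] gave extensions whose limits solve variational inequalities over $\operatorname{Fix}(S)$. Jung [6] studied a composite scheme that includes an equilibrium problem.

Onjai-uea, Jaiboon and Kumam [7] combined these methods in the scheme (3.1) below. Their Theorem 3.1 asserts strong convergence under conditions (C1)–(C4) of Section 3, with $\delta_n>0$ and
$$\delta_{n+1}-\delta_n\to0,\qquad\lambda_{n+1}-\lambda_n\to0,\qquad\alpha_{n+1}-\alpha_n\to0.\tag{1.2}$$
**That statement is false**, as Example 3.2 shows, so it cannot be proved without a correction. The argument in [7] breaks down in Step 2, which claims that $\|x_{n+1}-x_n\|\to0$. This kind of obstruction is known for Halpern-type schemes. See Suzuki [8] on the control conditions for (1.1), and Wang [9] and Sangago [10] for counterexamples to related claims.

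The closest general results known to us take one of two routes. The first assumes that the parameters and the mappings have summable variation; see Aoyama and Kimura [11, Theorems 2.5 and 3.3]. The second assumes strong nonexpansiveness and selects indices by Maingé's lemma [12]; see Saejung [13] and Aoyama and Toyoda [14]. For the present scheme, it corresponds to keeping $\delta_n$ away from zero. In both [11] and [14], a convergence theorem for a Halpern scheme comes first, and a comparison argument then transfers it to the steepest descent or viscosity scheme.

In this article, we prove a corrected form of [7, Theorem 3.1] directly, in both regimes at once. We sum one inequality with weights that make it telescope. This bounds the error by an affine function of a weighted mean of the iterates, and Jensen's inequality shows that the weak cluster points of these means are common solutions. We need no lemma on recursive inequalities, no index selection lemma and no auxiliary iteration. Opial's condition, demiclosedness and maximal monotone operators are not needed either.

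The treatment of the means is borrowed from the ergodic theorems of Baillon [15], Brézis and Browder [16] and Bruck [17]. Shioji and Takahashi [18] applied a different kind of mean, Banach limits, to (1.1).

## 2. Preliminaries

We keep the following assumptions of [7] throughout.

- $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for $x,y\in C$. Each $F(\cdot,y)$ is weakly upper semicontinuous, and each $F(x,\cdot)$ is convex and lower semicontinuous.
- $\varphi$ is proper, convex and lower semicontinuous. We put $K=\operatorname{dom}\varphi\subset C$.
- $B,D:C\to H$ are $\xi$- and $\beta$-inverse strongly monotone, respectively, and $S:C\to C$ is nonexpansive.
- $f:C\to C$ is $\eta$-Lipschitz with $0<\eta<1$. The bounded linear operator $A$ on $H$ satisfies $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and $0<\gamma<\bar\gamma/\eta$.
- $\Theta:=\operatorname{Fix}(S)\cap\operatorname{VI}(C,B)\cap\operatorname{GMEP}(F,\varphi,D)\ne\emptyset$.

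We use only textbook facts: the contraction principle, weak sequential compactness of bounded closed convex sets, weak lower semicontinuity of convex lower semicontinuous functions, nonexpansiveness of $P_C$, and the characterization of $u=P_Cx$ as the point of $C$ with $\langle x-u,y-u\rangle\le0$ for all $y\in C$.

For $p\in K$ and $x\in C$, put
$$G(p,x)=F(p,x)+\langle Dp,x-p\rangle+\varphi(x)-\varphi(p).$$
Then $G(p,\cdot)$ is convex and lower semicontinuous, and $p\in\operatorname{GMEP}(F,\varphi,D)$ means that $G(p,\cdot)\ge0$.

The first lemma combines Minty's classical argument (see [19]) with the description of fixed points as attractive points [20].

**Lemma 2.1.** *A point $q\in C$ belongs to $\Theta$ if and only if*
$$G(p,q)\le0\quad(\forall p\in K),\qquad\langle Bp,q-p\rangle\le0\quad(\forall p\in C),\qquad\|q-Sp\|^2-\|q-p\|^2\le0\quad(\forall p\in C).$$
*Each left-hand side is convex and lower semicontinuous in $q$. In particular, $\Theta$ is closed and convex.*

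*Proof.* By monotonicity, $G(p,q)+G(q,p)\le0$ on $K\times K$. So every $q\in\operatorname{GMEP}(F,\varphi,D)$ satisfies the first condition. Conversely, that condition forces $q\in K$. For $y\in K$ and $p_t=q+t(y-q)$ with $0<t<1$, it gives
$$0=G(p_t,p_t)\le tG(p_t,y)+(1-t)G(p_t,q)\le tG(p_t,y).$$
Since $G(\cdot,y)$ is upper semicontinuous in norm, dividing by $t$ and letting $t\to0$ yields $G(q,y)\ge0$.

The same argument, applied to $(0,0,B)$ in place of $(F,\varphi,D)$, shows that the second condition describes $\operatorname{VI}(C,B)$. The third condition holds if $Sq=q$, and the choice $p=q$ gives the converse. Its left-hand side is continuous and affine in $q$. $\square$

The second lemma is the usual estimate for a forward–backward step.

**Lemma 2.2.** *Let $\lambda>0$, $x\in C$ and $u\in K$ satisfy*
$$F(u,y)+\varphi(y)-\varphi(u)+\langle Dx,y-u\rangle+\tfrac1\lambda\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C.\tag{2.1}$$
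*Then*
$$2\lambda G(p,u)+\Big(1-\frac{\lambda}{2\beta}\Big)\|x-u\|^2\le\|x-p\|^2-\|u-p\|^2,\qquad\forall p\in K.\tag{2.2}$$
*Likewise, if $\alpha>0$ and $v=P_C(x-\alpha Bx)$, then*
$$2\alpha\langle Bp,v-p\rangle+\Big(1-\frac{\alpha}{2\xi}\Big)\|x-v\|^2\le\|x-p\|^2-\|v-p\|^2,\qquad\forall p\in C.\tag{2.3}$$

*Proof.* Taking $y=p$ in (2.1) and using $F(p,u)\le-F(u,p)$, we get
$$2\lambda G(p,u)\le2\lambda\langle Dx-Dp,p-u\rangle+2\langle p-u,u-x\rangle.$$
The last term equals $\|x-p\|^2-\|u-p\|^2-\|x-u\|^2$. Also,
$$\langle Dx-Dp,p-u\rangle\le-\beta\|Dx-Dp\|^2+\|Dx-Dp\|\,\|x-u\|\le\frac{\|x-u\|^2}{4\beta}.$$
This proves (2.2). Inequality (2.3) is its special case for $(0,0,B)$. $\square$

Finally, we define the means. Let $t_n\in(0,1)$ satisfy $t_n\to0$ and $\sum t_n=\infty$. Put
$$Q_0=1,\qquad Q_n=\prod_{k=1}^n(1-t_k)^{-1},\qquad m_n=Q_n-Q_{n-1}=t_nQ_n.$$
Then $Q_n$ increases to infinity. For a sequence $\{s_k\}$ in $\mathbb R$ or $H$, the expression
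$$M_n[s_k]=\frac1{Q_n-1}\sum_{k=1}^nm_ks_k$$
is a convex combination of $s_1,\dots,s_n$.

**Lemma 2.3.**

(i) *If $s_k\to0$, then $M_n[s_k]\to0$.*

(ii) *Suppose that $|t_k-t_{k-1}|\le\varepsilon_kt_k+\theta_k$, where $\varepsilon_k,\theta_k\ge0$, $\varepsilon_k\to0$ and $\sum\theta_k<\infty$. Then $M_n[s_k-s_{k-1}]\to0$ for every bounded sequence $\{s_k\}_{k\ge0}$.*

*Proof.* Part (i) holds because the weight of each fixed term tends to zero. For (ii), sum by parts:
$$\sum_{k=1}^nm_k(s_k-s_{k-1})=m_ns_n-m_1s_0-\sum_{k=2}^n(m_k-m_{k-1})s_{k-1}.$$
The two boundary terms are $o(Q_n)$. Moreover,
$$|m_k-m_{k-1}|=|t_km_k+(t_k-t_{k-1})Q_{k-1}|\le(t_k+\varepsilon_k)m_k+\theta_kQ_k.$$
Summed over $2\le k\le n$, the first term on the right is $o(Q_n)$ by (i), and the second is $o(Q_n)$ by dominated convergence. $\square$

## 3. Main results

Starting from $x_1\in C$, consider the scheme
$$\begin{cases}
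u_n\in K\text{ satisfies (2.1) with }x=x_n,\ \lambda=\lambda_n,\\
v_n=P_C(Su_n-\alpha_nBSu_n),\\
y_n=P_C\big(\beta_n\gamma f(x_n)+(I-\beta_nA)v_n\big),\\
w_n=P_C(Sy_n-\alpha_nBSy_n),\\
x_{n+1}=(1-\delta_n)y_n+\delta_nw_n.
\end{cases}\tag{3.1}$$

In [7], the first line is written $u_n=T^{(F,\varphi)}_{\lambda_n}(x_n-\lambda_nDx_n)$, and a coercivity or boundedness hypothesis, (B1) or (B2), ensures that $u_n$ exists. Our theorem applies to any sequences satisfying (3.1), so it covers both cases. Also, [7] has no projection in the third line. Since $S$ is defined only on $C$, that version is meaningful only when its $y_n$ lies in $C$, and then it coincides with (3.1).

**Theorem 3.1.** *Under the assumptions of Section 2, let the sequences satisfy (3.1), where*

(C1) *$\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$;*

(C2) *$\delta_n\in[0,b]$ for some $b\in(0,1)$;*

(C3) *$\lambda_n\in[c,d]\subset(0,2\beta)$;*

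(C4) *$\alpha_n\in[e,g]\subset(0,2\xi)$.*

*Then there is exactly one $z\in\Theta$ with*
$$\langle\gamma f(z)-Az,x-z\rangle\le0,\qquad\forall x\in\Theta,\tag{3.2}$$
*and $\{x_n\}$ converges strongly to $z$ if any one of the following holds:*

(a) *$\|x_{n+1}-x_n\|\to0$;*

(b) *$\delta_n>0$ for all $n$, and $\beta_{n+1}/\delta_n\to0$;*

(c) *$|\beta_n-\beta_{n-1}|\le\varepsilon_n\beta_n+\theta_n$, where $\varepsilon_n,\theta_n\ge0$, $\varepsilon_n\to0$ and $\sum\theta_n<\infty$.*

*Condition (a) is also necessary.*

Condition (b) holds whenever $\inf\delta_n>0$. Condition (c) holds whenever $\beta_{n+1}/\beta_n\to1$ or $\sum|\beta_{n+1}-\beta_n|<\infty$, and so in particular when $\{\beta_n\}$ is nonincreasing. We do not assume (1.2).

*Proof.* The necessity of (a) is clear. We prove the rest in four steps.

**Step 1. Problem (3.2) has a unique solution.**

Fix $\sigma\in(\gamma\eta,\bar\gamma)$ and put $\kappa=\sigma-\gamma\eta$. Since $\|(I-tA)x\|^2\le(1-2t\bar\gamma+t^2\|A\|^2)\|x\|^2$ for $t>0$, there is $\tau\in(0,1/(2\sigma)]$ such that
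$$\|I-tA\|\le1-\sigma t,\qquad0<t\le\tau.$$
Thus $P_\Theta(I-\tau A+\tau\gamma f)$ is a contraction of $\Theta$ with constant $1-\kappa\tau$. Its fixed points are exactly the solutions of (3.2), so $z$ exists and is unique.

After discarding finitely many terms and renumbering, we may assume that (3.1) and $\beta_n\le\tau$ hold for all $n\ge0$. Put
$$h=\gamma f(z)-Az,\qquad a_n=\|y_n-z\|^2,\qquad t_n=\kappa\beta_n,$$
and let $M_n$ be the means associated with $\{t_n\}_{n\ge1}$.

**Step 2. The error is controlled by the mean $M_n[y_k]$.**

Let $\rho=\min\{1-b,\ 1-d/(2\beta),\ 1-g/(2\xi)\}>0$. For $p=z$, the first terms of (2.2) and (2.3) are nonnegative. Since $S$ is nonexpansive and fixes $z$, we obtain the first three lines below. The fourth is an identity for convex combinations.
$$\begin{aligned}
\|u_n-z\|^2&\le\|x_n-z\|^2-\rho\|x_n-u_n\|^2,\\
\|v_n-z\|^2&\le\|u_n-z\|^2-\rho\|Su_n-v_n\|^2,\\
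\|w_n-z\|^2&\le a_n-\rho\|Sy_n-w_n\|^2,\\
\|x_{n+1}-z\|^2&=(1-\delta_n)a_n+\delta_n\|w_n-z\|^2-\delta_n(1-\delta_n)\|y_n-w_n\|^2.
\end{aligned}\tag{3.3}$$
For $n\ge1$, define $r_n\ge0$ by
$$r_n^2=\|x_n-u_n\|^2+\|Su_n-v_n\|^2+\delta_{n-1}\big(\|Sy_{n-1}-w_{n-1}\|^2+\|y_{n-1}-w_{n-1}\|^2\big).$$
Then (3.3) gives
$$\|v_n-z\|\le\|x_n-z\|\le\|y_{n-1}-z\|,\qquad\|v_n-z\|^2\le a_{n-1}-\rho r_n^2.\tag{3.4}$$

Write $y_n=P_C(z+\zeta_n+\beta_nh)$, where $\zeta_n=(I-\beta_nA)(v_n-z)+\beta_n\gamma(f(x_n)-f(z))$. We have
$$\|\zeta_n\|\le(1-\sigma\beta_n)\|v_n-z\|+\gamma\eta\beta_n\|y_{n-1}-z\|.\tag{3.5}$$
Hence $\|y_n-z\|\le(1-t_n)\|y_{n-1}-z\|+t_n\|h\|/\kappa$. By induction $\{y_n\}$ is bounded, and by (3.3) so are the other sequences in (3.1).

The two coefficients in (3.5) have sum $1-t_n\le1$, and the first is at least $1/2$. Convexity of the square and (3.4) therefore give $\|\zeta_n\|^2\le(1-t_n)a_{n-1}-\frac\rho2r_n^2$. By the characterization of $P_C$,
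$$2a_n\le2\langle\zeta_n+\beta_nh,y_n-z\rangle\le\|\zeta_n\|^2+a_n+2\beta_n\langle h,y_n-z\rangle.$$
Consequently,
$$a_n+\frac\rho2r_n^2\le(1-t_n)a_{n-1}+\frac{2t_n}\kappa\langle h,y_n-z\rangle.$$
Multiply by $Q_n$. Since $(1-t_n)Q_n=Q_{n-1}$, the resulting inequalities telescope. Summing them and dividing by $Q_n-1$, we obtain
$$a_n+\frac\rho2M_n\Big[\frac{r_k^2}{t_k}\Big]\le\frac{a_0}{Q_n-1}+\frac2\kappa\big\langle h,M_n[y_k]-z\big\rangle.\tag{3.6}$$

**Step 3. The residuals vanish in the mean.**

The right-hand side of (3.6) is bounded, so $L:=\sup_nM_n[r_k^2/t_k]$ is finite. By the Cauchy–Schwarz inequality,
$$(M_n[r_k])^2\le L\,M_n[t_k]\to0.$$
For bounded sequences, write $s_k\approx s_k'$ if $M_n[\|s_k-s_k'\|]\to0$. This equivalence relation is preserved by mappings that are Lipschitz on bounded sets. Each of $\|y_{k-1}-x_k\|$, $\|x_k-u_k\|$ and $\|Su_k-v_k\|$ is at most $r_k$, while $\|y_k-v_k\|\le\beta_k\|\gamma f(x_k)-Av_k\|\to0$. Therefore
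$$y_{k-1}\approx x_k\approx u_k,\qquad Sy_{k-1}\approx Su_k\approx v_k\approx y_k.\tag{3.7}$$

We claim that
$$M_n[\psi(y_k)-\psi(y_{k-1})]\to0\tag{3.8}$$
for every real-valued or $H$-valued $\psi$ that is Lipschitz on bounded sets. This is the only place where (a), (b) or (c) is used. Under (c), the claim is Lemma 2.3(ii). In the other two cases, it suffices to show that $y_{k-1}\approx y_k$.

Under (b), we have $\|y_{k-1}-Sy_{k-1}\|^2\le2r_k^2/\delta_{k-1}$. The Cauchy–Schwarz inequality gives
$$\big(M_n[\|y_{k-1}-Sy_{k-1}\|]\big)^2\le2L\,M_n[t_k/\delta_{k-1}]\to0,$$
so $y_{k-1}\approx Sy_{k-1}\approx y_k$.

Under (a), we use (3.3) and $y_k-v_k\to0$ to get
$$\rho\|x_{k+1}-y_k\|^2\le a_k-\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+o(1)\to0.$$
Together with (a), this gives $y_k-y_{k-1}\to0$. The claim is proved.

**Step 4. The sequence $\{x_n\}$ converges to $z$.**

Choose $n_i\to\infty$ such that $a_{n_i}\to\limsup_na_n$ and $M_{n_i}[y_k]$ converges weakly to some $q\in C$. By (3.7), and by (3.8) with $\psi=I$, the means $M_{n_i}[u_k]$, $M_{n_i}[v_k]$ and $M_{n_i}[y_{k-1}]$ also converge weakly to $q$.

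Fix $p\in C$, with $p\in K$ in the first line below. Lemma 2.2 and the nonexpansiveness of $S$ give
$$\begin{aligned}
G(p,u_k)&\le\frac1{2c}\,\big|\,\|x_k-p\|^2-\|u_k-p\|^2\big|,\\
\langle Bp,v_k-p\rangle&\le\frac1{2e}\,\big|\,\|Su_k-p\|^2-\|v_k-p\|^2\big|,\\
\|y_{k-1}-Sp\|^2-\|y_{k-1}-p\|^2&\le\|y_{k-1}-Sp\|^2-\|Sy_{k-1}-Sp\|^2.
\end{aligned}$$
The means of the first two right-hand sides tend to zero by (3.7). So does the mean of the third, by $Sy_{k-1}\approx y_k$ and (3.8) with $\psi=\|\cdot-Sp\|^2$.

The left-hand sides are the convex lower semicontinuous functions of Lemma 2.1, evaluated at $u_k$, $v_k$ and $y_{k-1}$. If $\Phi(s_k)$ denotes any one of them, weak lower semicontinuity and Jensen's inequality yield
$$\Phi(q)\le\liminf_i\Phi(M_{n_i}[s_k])\le\liminf_iM_{n_i}[\Phi(s_k)]\le0.$$
Hence $q\in\Theta$. Now (3.4), (3.6) and (3.2) give
$$\limsup_n\|x_n-z\|^2\le\lim_ia_{n_i}\le\frac2\kappa\langle h,q-z\rangle\le0.\qquad\square$$

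The next example shows that (1.2) cannot replace the alternatives (a)–(c).

**Example 3.2.** Let $H=\mathbb R$, $C=[-1,1]$, $Sx=-x$, $f\equiv1$ and $A=I$, and let $F$, $\varphi$, $B$ and $D$ vanish. Take $\gamma=\bar\gamma=\beta=\xi=1$, $\eta=1/2$ and $\lambda_n=\alpha_n=1$. Then $\Theta=\{0\}$. For a fixed $\varepsilon\in(0,1/2]$, put
$$\delta_n=\frac1{n+1},\qquad\beta_n=\frac{\varepsilon+(-1)^n\varepsilon^2}{n+1}.$$
Both sequences lie in $(0,1)$, the set $C$ is bounded, and (C1)–(C4) and (1.2) hold. Thus every hypothesis of [7, Theorem 3.1] is satisfied. With or without the projection in its third line, (3.1) reads
$$y_n=\beta_n-(1-\beta_n)x_n\in C,\qquad x_{n+1}=(1-2\delta_n)y_n.$$

Suppose that $x_n\to0$. Then $y_n\to0$, and
$$x_{n+1}+x_n=\beta_n+\beta_nx_n-2\delta_ny_n=\beta_n+o(1/n).$$
Subtracting the equation for $n=2j-1$ from the one for $n=2j$ gives
$$x_{2j+1}-x_{2j-1}=\frac{\varepsilon^2}{j}+o(1/j).$$
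Hence $x_{2j+1}\to+\infty$, a contradiction. So the conclusion of [7, Theorem 3.1] fails for every starting point.

Here $\limsup\beta_{n+1}/\delta_n=\varepsilon+\varepsilon^2$ and $\limsup|\beta_n-\beta_{n-1}|/\beta_n=2\varepsilon/(1-\varepsilon)$. As $\varepsilon$ can be arbitrarily small, neither $\beta_{n+1}/\delta_n\to0$ in (b) nor $\varepsilon_n\to0$ in (c) can be relaxed to a fixed positive bound on the upper limit.

**Remark 3.3.** Inequality (3.16) of [7] has the form
$$\|x_{n+1}-x_n\|\le(1-b_n)\|x_n-x_{n-1}\|+c_n,$$
where $b_n=(\bar\gamma-\gamma\eta)\beta_n$ and $c_n\ge M|\beta_n-\beta_{n-1}|$ for a constant $M>0$. The lemma applied to it there requires $c_n/b_n\to0$ or $\sum c_n<\infty$, but only $c_n\to0$ is available. Either missing requirement implies (c). More generally, case (a) covers every additional hypothesis that would make the claim of Step 2 of [7] true.

Example 3.2 also contradicts Corollaries 3.2 and 3.3 as they are printed in [7]. The following are corrected versions.

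**Corollary 3.4.** *Let $S,B,f,A,\gamma$ be as in Section 2, with $\Theta=\operatorname{Fix}(S)\cap\operatorname{VI}(C,B)\ne\emptyset$. Let $\{x_n\}$ be generated by the last four lines of (3.1) with $u_n=x_n$. If (C1), (C2), (C4) and one of (a)–(c) hold, then $\{x_n\}$ converges strongly to the solution of (3.2).*

*Proof.* Apply Theorem 3.1 with $F=0$, $\varphi=0$, $D=0$ and $\lambda_n=\beta=1$. $\square$

**Corollary 3.5.** *Let $F,S,f$ be as in Section 2, with $\Theta=\operatorname{Fix}(S)\cap\operatorname{GMEP}(F,0,0)\ne\emptyset$. Suppose that $x_1\in C$, $u_n\in C$ and*
$$\begin{cases}
F(u_n,y)+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=\beta_nf(x_n)+(1-\beta_n)Su_n,\\
x_{n+1}=(1-\delta_n)y_n+\delta_nSy_n.
\end{cases}$$
*If $\inf\lambda_n>0$, and (C1), (C2) and one of (a)–(c) hold, then $\{x_n\}$ converges strongly to the unique point $z=P_\Theta f(z)$.*

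*Proof.* Take $\varphi=0$, $B=D=0$, $A=I$ and $\gamma=\bar\gamma=\xi=\alpha_n=1$. Since $D=0$, inequality (2.2) holds with $1$ in place of $1-\lambda/(2\beta)$. The upper bound in (C3) was used only to bound this coefficient from below, so the proof of Theorem 3.1 applies. $\square$

## References

1. Halpern, B: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, 957–961 (1967)
2. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
3. Xu, HK: Another control condition in an iterative method for nonexpansive mappings. Bull. Austral. Math. Soc. **65**, 109–113 (2002)
4. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
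5. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43–52 (2006)
6. Jung, JS: Strong convergence of composite iterative methods for equilibrium problems and fixed point problems. Appl. Math. Comput. **213**, 498–505 (2009)
7. Onjai-uea, N, Jaiboon, C, Kumam, P: A relaxed hybrid steepest descent method for common solutions of generalized mixed equilibrium problems and fixed point problems. Fixed Point Theory Appl. **2011**, Article 32 (2011)
8. Suzuki, T: Reich's problem concerning Halpern's convergence. Arch. Math. **92**, 602–613 (2009)
9. Wang, S: A note on strong convergence of a modified Halpern's iteration for nonexpansive mappings. Fixed Point Theory Appl. **2010**, Article ID 805326 (2010)
10. Sangago, MG: Modified Halpern iterative algorithms for nonexpansive mappings. J. Appl. Math. Inform. **29**, 1363–1379 (2011)
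11. Aoyama, K, Kimura, Y: A note on the hybrid steepest descent methods. arXiv:1101.0881
12. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
13. Saejung, S: Halpern's iteration in Banach spaces. Nonlinear Anal. **73**, 3431–3439 (2010)
14. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757
15. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511–1514 (1975)
16. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Amer. Math. Soc. **82**, 959–961 (1976)
17. Bruck, RE: On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. J. Math. Anal. Appl. **61**, 159–164 (1977)
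18. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. **125**, 3641–3645 (1997)
19. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145 (1994)
20. Takahashi, W, Takeuchi, Y: Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space. J. Nonlinear Convex Anal. **12**, 399–406 (2011)
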